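\documentclass[11pt]{amsart}
\usepackage{a4wide,esint,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\En{\mathcal{E}}
\def\D{\mathsf{D}}
\def\K{\mathsf{K}}
\def\kk{\mathsf{k}}
\def\C{\mathsf{C}}
\def\g{\mathsf{g}}
\def\ep{\varepsilon}
\def\Pot{\mathrm{Pot}_N}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Coulomb gas on a substrate]{Screening and the maximum of the potential of a two-dimensional Coulomb gas on a substrate}
\author{Claude}
\date{Autonomous unpublished manuscript}

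\begin{abstract}
We study the two-dimensional Coulomb gas when a substrate, that is, a bounded potential which may oscillate at the interparticle distance, is added to a nondegenerate confinement. For every inverse temperature $\beta$ and every substrate, we prove that the large-scale inverse dielectric tensor $\kappa$, defined through conditional dipole fluctuations, either vanishes or satisfies $\beta\sqrt{\det\kappa}\ge4$.

We deduce that fractional charges are screened to leading order, and that the maximum of the potential is $(1+o(1))\log N/\sqrt\beta$, in three regimes: at every temperature for weak substrates, with an explicit threshold on the smooth part; at every temperature for striped or radial substrates of any bounded amplitude; and for all bounded substrates when $\beta\le4$. In the first two regimes the confinement is fixed and $C^{2,\alpha}$. The droplet must satisfy a cone condition, and may be disconnected.
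\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Model}
Fix $\beta>0$ and let $\g=-\log|\cdot|$. We consider $N$ points of $\R^2$ with law
\begin{equation}\label{Gibbs}
d\P=\frac1Z\exp\Big(-\frac\beta2\sum_{i\ne j}\g(x_i-x_j)-\beta\sum_{i}\big(NV+W_N\big)(x_i)\Big)\,dx_1\cdots dx_N .
\end{equation}
The confinement $V$ has equilibrium measure $\mu_V$, droplet $\Sigma=\supp\mu_V$, and effective potential $\zeta_V=\g*\mu_V+V-c_V$, which is nonnegative and vanishes on $\Sigma$. The \emph{substrate} $W_N$ is a Borel function bounded uniformly in $N$. A typical example is $W(\sqrt N x)$, with $W$ periodic or a sample of a bounded random field. We study the potential
\[
\Pot(z)=\sum_{i}\log|z-x_i|-N\int\log|z-x|\,d\mu_V(x).
\]

When $W_N=0$, its maximum in the bulk is asymptotic to $\log N/\sqrt\beta$. This was proved for quadratic $V$ in \cite{LLZ24} and for regular one-cut $V\in C^5$ in \cite{P24}. The constant expresses perfect screening: the particles can be transported, at almost no cost, so as to cancel any external charge.

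It is natural to ask how general the external field can be. A substrate does not change $\mu_V$, but it competes with the interaction at the scale $N^{-1/2}$, and it prevents transport. The difficulty is not only technical. Physicists expect a strong substrate to pin the particles at low temperature and to turn the gas into a dielectric, which does not screen \cite{CHP87,ACJ88,MS26}.

\subsection{Main Results}
We treat the following three regimes. In the first two $\beta>0$ is arbitrary, and $V$ is independent of $N$ and of class $C^{2,\alpha}$ near $\Sigma$ for some $\alpha>0$.
\begin{enumerate}
\item[\textbf{(W)}] \textbf{Weak substrate:} $W_N=W_N'+W_N''$, where $|W_N''|\le\delta$, $W'_N\in C^2$, and
\[
\Delta W_N'\le\vartheta N\Delta V\ \text{ on }\Sigma,\qquad \vartheta\ge0,\qquad \vartheta(\beta-4)<8 .
\]
\item[\textbf{(L)}] \textbf{Layered substrate:} $W_N$ is a function of $|x|$, or of $u\cdot x$ for a unit vector $u$.
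\item[\textbf{(H)}] \textbf{High temperature:} $\beta\le4$.
\end{enumerate}
No regularity is required of $W_N''$ in \textbf{(W)}, or of $W_N$ in \textbf{(L)} and \textbf{(H)}.

\begin{theo}\label{main}
Assume \textbf{(A1)}--\textbf{(A3)} of $\S\ref{Assumptions}$, with constant $\Lambda$. There is $\delta=\delta(\beta,\vartheta,\Lambda)>0$ such that in each of the regimes \textbf{(W)}, \textbf{(L)}, \textbf{(H)}, for every closed disk $\D\subseteq\Sigma$ of fixed positive radius,
\[
\frac{1}{\log N}\max_{\D}\Pot\to\frac1{\sqrt\beta}
\qquad\text{and}\qquad
\frac{1}{\log N}\sup_{\R^2}\Pot\to\frac1{\sqrt\beta}
\]
in probability as $N\to\infty$.
\end{theo}

For $W_N=0$ this removes the one-cut and $C^5$ hypotheses of \cite[Theorem 1]{P24}. The theorem rests on a screening estimate for fractional charges. Fix a smooth radial probability density $\eta$ which is positive exactly on the open unit disk, and let $\Pot^\eta$ be the convolution of $\Pot$ with $N\eta(\sqrt N\,\cdot)$.

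\begin{propo}\label{frac}
Fix $k$ and $\Gamma$. Under the hypotheses of Theorem \ref{main}, with $\delta$ allowed to depend also on $\Gamma$ and $\eta$,
\[
\E\exp\Big(\beta\sum_{a=1}^k\gamma_a\Pot^\eta(z_a)\Big)=N^{o(1)}\prod_{a<b}\big(1+\sqrt N|z_a-z_b|\big)^{-\beta\gamma_a\gamma_b},
\]
uniformly over points $z_a$ within distance $2/\sqrt N$ of $\Sigma$ and real $\gamma_a$ with $\sum\gamma_a=0$, $\sum|\gamma_a|\le\Gamma$.
\end{propo}

A perturbative argument can only be expected to give these exponents up to an error which is small with the substrate. They are exact because of a dichotomy which holds for every substrate and every temperature. To state it, magnify by $\sqrt N$, and for $\ell$ a power of $2$ call the squares of the grid $\ell\mathbb Z^2$ the \emph{$\ell$-cells}. In $\S\ref{cells}$ we construct, on an extension of the probability space, a $\sigma$-algebra $\F_\ell$ given which the $\ell$-cells are independent. It records the electric flux through the walls of the cells. For an $\ell$-cell $b$, put
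\begin{equation}\label{kappa}
\kappa_b=I-\frac{2\pi\beta}{|b|}\Cov\Big(\sum_{x_i\in b}x_i\,\Big|\,\F_\ell\Big).
\end{equation}
This is the fluctuation formula for the inverse dielectric tensor of a sample with prescribed boundary flux (cf.\ \cite{LPS80}). The value $I$ corresponds to the vacuum and the value $0$ to a conductor.

Let $Q_N$ be cells contained in the magnified droplet, with sides tending to infinity. Let $\kappa_N^{\ell,t}$ be the average of $\kappa_b$ over the $\ell$-cells of a $t$-cell chosen uniformly in $Q_N$. We will see that these random matrices are tight. A \emph{dielectric limit} is a limit in law of $\kappa_N^{\ell,t}$ along subsequences as $N\to\infty$, then $t\to\infty$, then $\ell\to\infty$.

\begin{theo}\label{jump}
Assume \textbf{(A1)}--\textbf{(A3)} and let $\beta>0$. Every dielectric limit $\kappa$ satisfies, almost surely,
\[
\kappa=0\qquad\text{or}\qquad 0<\kappa\le I\ \text{ and }\ \beta\sqrt{\det\kappa}\ge4 .
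\]
\end{theo}

This is the inequality in the universal jump predicted by Kosterlitz, Thouless and Nelson \cite{KT73,NK77}, for the one-component plasma.

We do not prove that the second alternative occurs, so the optimality of our thresholds is only a prediction. The value $\beta=4$ is the transition point expected for deep commensurate wells \cite{CHP87,ACJ88}. As for \textbf{(W)}, a harmonic crystal sitting in isotropic wells with $\Delta W_N=\vartheta N\Delta V$ formally has $\kappa=\frac{\vartheta}{2+\vartheta}I$. This reaches $\frac4\beta I$ exactly when $\vartheta(\beta-4)=8$.

For $\beta=2m$ and quadratic $V$, \eqref{Gibbs} is the squared modulus of the Laughlin state at filling $1/m$ in a magnetic field $B\propto\Delta(NV+W_N)$. For smooth $B$, periodic at the interparticle scale and with mean $\bar B$, Proposition \ref{frac} gives screening always if $m\le2$, and whenever $\max B/\bar B<\frac{m+2}{m-2}$ if $m\ge3$.

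\subsection{Assumptions}\label{Assumptions}
Except in \textbf{(W)} and \textbf{(L)}, the continuous function $V$ may depend on $N$. We require the following, with a constant $\Lambda$ independent of $N$ and $d=\dist(\cdot,\Sigma)$.
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Bounds:} $|W_N|\le\Lambda$, $\Sigma\subseteq\D(0,\Lambda)$, and $\Delta V\le\Lambda$ as a distribution in $\{d<1/\Lambda\}$.
\item[\textbf{(A2)}] \textbf{Nondegeneracy:} $\mu_V$ has a density between $1/\Lambda$ and $\Lambda$ on $\Sigma$. Moreover $\zeta_V\ge\Lambda^{-1}\log(1+d^2)$ everywhere, and $\zeta_V\le\Lambda d^2$ in $\{d<1/\Lambda\}$.
\item[\textbf{(A3)}] \textbf{Cone Condition:} every point of $\Sigma$ is the vertex of a circular sector contained in $\Sigma$, of radius and angle $1/\Lambda$.
\end{enumerate}
The conditions on $V$ follow from the three standing assumptions of \cite{P24}, because $\zeta_V$ grows quadratically at regular points of the free boundary.

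\subsection{Connection with Literature}
The leading order of the maximum was first found for the Ginibre ensemble in \cite{La20}, and \cite{BDHK25} contains much finer results for $\beta=2$ and smooth potentials. For general $\beta$, the papers \cite{LLZ24,P24} build on the fluctuation theory of \cite{LS18,BBNY19,S23}. That theory needs a potential which is regular well above the interparticle distance. A fluid phase of the homogeneous plasma is constructed in \cite{BL26}.

The plasma in a periodic field was studied in \cite{CHP87,ACJ88}. It has returned in the theory of Laughlin states in ideal Chern bands. There \cite{MS26} describes a dielectric regime, while \cite{PPD26} finds that realistic bands lie on the plasma side. We know of no earlier proof of screening on a microscopic substrate in the range of temperatures considered here.

The dielectric phase of charge-symmetric lattice gases was established in \cite{FS81}. For spin and height models, a dichotomy is proved in \cite{Lm22}, and the critical exponent of the XY model is obtained in \cite{OAI26}. In \cite{Bh26} the threshold $8\pi$ for the sine-Gordon model is obtained by counting the positions of a unit charge, with the help of Gaussian correlation inequalities. Such inequalities are not available for \eqref{Gibbs}, which also has no charge symmetry and no translation invariance.

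Several of our tools are borrowed. The comparison of energy and entropy is the heuristic of \cite{KT73}. Lemma \ref{density} is essentially due to Thoma \cite{T24,T25}, and we reprove it to allow for a substrate. The use of a divergence-free field to make the interaction local comes from \cite{MR02}, and subadditivity for Neumann cells is central in \cite{AS21}. We also use the pairing of opposite deformations of \cite{Pf81} and the multiscale second moment method of \cite{Ki15}.

\subsection{Proof Structure and Outline of Paper}
Section 2 shows that an \emph{integer} external charge always has bounded free energy. If all dielectric limits vanish, the logarithm of the partition function is almost convex in the external charges. These two facts give Proposition \ref{frac}, and then Theorem \ref{main}.

Section 3 proves Theorem \ref{jump}. We move one particle between two random cells of a square of side $t$, at a cost $\beta\sqrt{\det\kappa}\log t$. The main point is that, if $\kappa\ne0$, the two cells can be located from the deformed configuration, one scale at a time. The $t^4$ possible moves therefore lead to almost disjoint events, and so the cost must be at least $4\log t$.

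Section 4 excludes the second alternative of Theorem \ref{jump} in the three regimes.

\section{Proof of the Main Theorem}

From now on lengths are multiplied by $L=\sqrt N$. We keep the letters $\Sigma$, $\D$, $W$ and $d$ for the magnified objects. Let $\mu$ be the magnified measure $N\mu_V$, whose density lies between $1/\Lambda$ and $\Lambda$ on $\Sigma$. Put $\Sigma^*=\{d\le2\}$, $\eta_z=\eta(\cdot-z)$, and $w(x)=\exp(-\beta N\zeta_V(x/L)-\beta W(x))$. Then $w\le C(1+d)^{-4}$, and $w$ is bounded below at bounded distance from $\Sigma$. We write $n(S)$ for the number of particles in a set $S$. Throughout, $N$ is large.

\subsection{Infrastructure: Integer Charges}
Let $\rho$ be a smooth compactly supported function with integer integral, and with $\|\rho\|_{L^1}$ bounded in $N$. With $n=N-\int\rho$ particles, set
\[
q=\sum_{i=1}^n\delta_{x_i}+\rho-\mu,\qquad h=-\g*q,\qquad h_\eta=h*\eta,\qquad \En(q)=\iint_{x\ne y}\g(x-y)\,dq\,dq .
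\]
Let $Z(\rho)=\frac1{n!}\int e^{-\beta\En(q)/2}\prod w(x_i)\,dx_i$, and let $\P_\rho$ be the associated Gibbs measure. Then $\P_0=\P$, and for $\rho=0$ the function $h$ is the magnified $\Pot$. If $\int\rho'=0$, then
\begin{equation}\label{Laplace}
\E_\rho\, e^{\beta\int h\rho'}=e^{\beta\En(\rho')/2}\,Z(\rho+\rho')/Z(\rho).
\end{equation}
We write the one-point intensity of $\P_\rho$ as $w\Psi$.

\begin{lem}\label{density}
Let $|\rho|\le\Gamma$. For $z$ at bounded distance from $\Sigma$ and every $s>0$, we have $\E_\rho e^{s\,n(\D(z,1))}\le C_s$ and $\Psi(z)\le C$. Moreover $\Psi$ is continuous, is subharmonic off $\Sigma\cup\supp\rho$, and tends to $0$ at infinity. In particular, $\Psi\le C$ everywhere if $\supp\rho\subseteq\{d\le3\}$.
\end{lem}
\begin{proof}
Write $n_z=n(\D(z,1))$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Freeze all but $j$ particles. Apart from the terms $-\beta W(x_i)$, the logarithm of their density is $\beta\sum_{i<i'}\log|x_i-x_{i'}|+\sum v(x_i)$, with $\Delta v\ge-C$ in $\{d<L/\Lambda\}$. Suppose they all lie in $\D(z,1)$. Averaging each $x_i$ over $\D(x_i,20)$ raises each logarithm by at least $1$, and lowers each $v(x_i)$ by at most $C$. By Jensen's inequality,
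\begin{equation}\label{crowd}
\E_\rho (n_z)_j\le e^{Cj-\beta j^2/2}\sup_{|z'-z|\le21}\E_\rho n_{z'}^j\qquad\text{if }d(z)\le L/2\Lambda .
\end{equation}
Fix $z_0$ near $\Sigma$ and let $M=\sup_ze^{-j|z-z_0|}\E_\rho n_z^j$. Points with $|z-z_0|\ge\log 2N$ contribute at most $1$. For the others we use \eqref{crowd} and $n^j\le(2j)^j+2^j(n)_j$. This gives $M\le(2j)^j+e^{Cj-\beta j^2/2}M$, so $M\le2(2j)^j$ for large $j$. Then \eqref{crowd} gives $\E_\rho(n_{z_0})_j\le e^{-\beta j^2/4}$ for large $j$, which yields all exponential moments.

Next, $\Psi(x)$ is a positive mixture of functions $e^{\beta h'(x)}$, where $h'$ is the potential of $n-1$ particles and $\rho-\mu$. Since $\Delta h'\ge-C$, we get $\Psi(z)\le C\int_{\D(z,1)}\Psi\le C\E_\rho n_z$ near $\Sigma$. Each $h'$ is subharmonic off $\Sigma\cup\supp\rho$ and behaves like $-\log|x|$ at infinity. The remaining claims follow by dominated convergence and the maximum principle.
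\end{proof}

\begin{lem}\label{integer}
For every $\Gamma$ there are $R$ and $C$ with the following property. If $|\rho|\le\Gamma$, $\supp\rho\subseteq\{d\le3\}$, and $\int_{\D(y,R)}|\rho|\le\Gamma$ for all $y$, then
\[
Z(\rho\pm\eta_z)\le CZ(\rho)\qquad\text{for all }z\in\Sigma^*.
\]
\end{lem}
\begin{proof}
Jensen's inequality gives $Z(\rho+\eta_z)\le CZ(\rho)\int\eta_z\Psi\le CZ(\rho)$.

For the other sign, let $\eta^R=R^{-2}\eta(\cdot/R)$, $Z=Z(\rho)$ and $\Phi(y)=Z(\rho-\eta^R_y)$. Let $w\Psi_y$ be the intensity of $\P_{\rho-\eta^R_y}$. We claim that, with constants depending on $R$ and $\Gamma$,
\begin{equation}\label{small}
\Phi(y)\ge Z\quad\Longrightarrow\quad\sup_{\D(y,R)}\Psi_y\le C\,(Z/\Phi(y))^\theta,\qquad\text{where }\theta=(4\pi\|\eta\|_\infty)^{-1}.
\end{equation}
By the definitions, for $x\in\D(y,4R)$ the ratio $\Psi_y(x)\Phi(y)/Z$ is comparable to $\E_\rho e^{\beta v(x)}$, where $v=h-\int h\eta_y^R$. Adding a bounded quadratic polynomial, we may assume that $v$ is subharmonic there and that $\int v\eta^R_y=0$. Let $v^*=\sup_{\D(y,3R)}v$. For $x\in\D(y,R)$,
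\[
v^*-v(x)\ge\fint_{\D(x,2R)}(v^*-v)\ge\theta\int(v^*-v)\eta_y^R=\theta v^* .
\]
Also $e^{\beta v^*}\le C\int_{\D(y,4R)}e^{\beta v}$. By Jensen's inequality, $\sup_{\D(y,R)}\Psi_y\le C(Z/\Phi(y))^\theta S^{1-\theta}$, where $S=\sup_{\R^2}\Psi_y<\infty$. Lemma \ref{density} gives $S\le\max(C,\sup_{\D(y,R)}\Psi_y)$. Hence $S\le C$ when $\Phi(y)\ge Z$, which proves \eqref{small}.

The function $\Phi$ is smooth and tends to $0$ at infinity. Differentiating twice and dropping a variance, we find
\[
\Delta\log\Phi(y)\ge2\pi\beta\,\big[(\mu-\rho-w\Psi_y)*\eta^R\big](y).
\]
Let $\phi(x)=(1+|x|^2)^{-1}$. Then $\Delta\phi\ge-4$, and $\Delta\phi\ge c|x|^{-4}$ for $|x|\ge2$. Maximize $\log\Phi(y)+M\phi(8(y-y')/R)$ over $(y,y')\in\R^2\times\Sigma$. At a maximum point we have $|y-y'|=d(y)$ and
\[
2\pi\beta\,[(w\Psi_y)*\eta^R](y)\ge2\pi\beta\,[(\mu-\rho)*\eta^R](y)+64MR^{-2}\Delta\phi(8(y-y')/R).
\]
Note that $|\rho*\eta^R|\le C\Gamma R^{-2}\mathbf 1_{d\le2R}$. So we can choose $M$, independently of $R$, such that the right side is at least $c(1+d(y))^{-4}$ when $d(y)\ge R/4$. When $d(y)\le R/4$, \textbf{(A3)} gives $\mu*\eta^R(y)\ge c$ independently of $R$, and the same bound holds once $R$ is large.

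Since $w\le C(1+d)^{-4}$, it follows that $\sup_{\D(y,R)}\Psi_y\ge c$. By \eqref{small}, $\Phi(y)\le CZ$. Therefore $\Phi\le Ce^MZ$ everywhere. Finally, $\g*(\eta^R-\eta)$ is bounded with compact support. So \eqref{Laplace} and the exponential moments of Lemma \ref{density} give $Z(\rho-\eta_z)\le C\Phi(z)$ for $z\in\Sigma^*$.
\end{proof}

Let $\mathcal R(k,\Gamma)$ be the set of $\rho=\sum_{a\le k}\gamma_a\eta_{z_a}$ with $z_a\in\Sigma^*$, $\sum\gamma_a=0$ and $\sum|\gamma_a|\le\Gamma$. Unless stated otherwise, we now work under $\P_\rho$ with $\rho\in\mathcal R(k,\Gamma)$, and we drop the subscript. For a cell $b$, let $c_b$ be its center, $n_b=n(b)$, and let $jb$ be the concentric square $j$ times as large. If $b$ has side $\ell\ge4$ and $7b\subseteq\Sigma$, put
\[
O_b=1+\fint_{7b}\fint_{7b}|h_\eta(z)-h_\eta(y)|\,dz\,dy .
\]

\begin{lem}\label{osc}
The following hold with constants independent of $k$.
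\begin{enumerate}
\item[(a)] $n(5b)\le C(\ell^2+O_b)$. If $f\in C^2$ is bounded, and harmonic outside $3b$, then $|\int f\,dq|\le C\ell^2\|\nabla^2f\|_\infty O_b$.
\item[(b)] $\E e^{\beta O_b}\le C\ell^\beta$.
\item[(c)] Let $\bar O$ be the average of $O_b$ over the $\ell$-cells of a $t$-cell $B$ with $3B\subseteq\Sigma$. Then $\E(\bar O-\log\ell-C)^+\to0$ as $N\to\infty$ and then $t\to\infty$, uniformly in $B$ and $\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
If $f$ is bounded and $\Delta f$ is supported in $7b$, then $\int f*\eta\,dq=\frac1{2\pi}\int\Delta f\,(h_\eta-c)$ for every constant $c$. A bump function gives the first bound in (a). The second follows because $f-f*\eta$ is supported in $5b$ and is $O(\|\nabla^2f\|_\infty)$.

Let $b_1,\dots,b_j$ be cells which are far enough apart, depending on $j$ and $\ell$, and let $z_i,y_i\in7b_i$. The charge $\rho'=\sum_i\pm(\eta_{z_i}-\eta_{y_i})$ has $\frac12\En(\rho')\le j(\log\ell+C)$. Applying Lemma \ref{integer} $2j$ times gives $Z(\rho+\rho')\le C^jZ(\rho)$, with $C$ independent of $j$. By \eqref{Laplace} and Jensen's inequality, $\E\exp(\beta\sum_iO_{b_i})\le(C\ell^\beta)^j$. The case $j=1$ is (b).

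For (c), let $j$ be a power of $4$ and cut $B$ into $j$ equal squares. Take the $b_i$ in the same relative position in each of them, and average over this position. For large $t$ we get $\E e^{\beta j\bar O}\le(C\ell^\beta)^j$, and $j$ is arbitrary.
\end{proof}

\subsection{Infrastructure: Decoupling the Cells}\label{cells}
Put $\lambda=\sqrt{2\pi\beta}$, $u_b=\mathbf 1_b/|b|$ and $P_b=\lambda\sum_{x_i\in b}x_i$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the pairing and norm of $L^2(\R^2;\R^2)$. Divergences are taken as distributions on all of $\R^2$. Let $\Pi$ be the orthogonal projection onto the space $\mathcal D$ of divergence-free fields. Let $\mathcal S_\ell$ be the orthogonal complement in $\mathcal D$ of those elements which are supported in a single closed $\ell$-cell, and let $\Pi_\ell$ be the projection onto it.

For $x$ inside an $\ell$-cell $b$, let $\K_x=\mathbf 1_b\nabla v$, where $v$ solves $\Delta v=\lambda(\delta_x-u_b)$ in $b$ with zero Neumann data. Standard properties of the Neumann function of a square give, for $x,y\in b$,
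\begin{equation}\label{K}
\|\K_x\|_{L^1}\le C\ell,\qquad\langle\K_x,\nabla f\rangle=-\lambda\Big(f(x)-\fint_bf\Big),\qquad-C\le\langle\K_x,\K_y\rangle\le C\log\frac{4\ell}{|x-y|}.
\end{equation}
In particular, for a field $A$ which is $C^1$ on $b$,
\begin{equation}\label{xi}
\xi_b(A):=\sum_{x_i\in b}\langle\K_{x_i},A\rangle=-A(c_b)\cdot(P_b-\lambda n_bc_b)+O\big(n_b\ell^2\sup\nolimits_b|\nabla A|\big).
\end{equation}
Let $\K_x^r\in L^2$ be the field obtained by spreading $\delta_x$ over a small circle of radius $r$. By Newton's theorem it differs from $\K_x$ by the gradient of a compactly supported function. So $\kk_x=\Pi\K_x^r$ does not depend on $r$, and $x\mapsto\kk_x$ is harmonic inside $b$. We have $\kk_x\in\mathcal S_\ell$ because $\K_x^r$ is a gradient on each cell. Also $\langle\kk_x,A\rangle=\langle\K_x,A\rangle$ for bounded $A\in\mathcal D$.

Let $\Xi$ be the standard Gaussian (isonormal) process on $\mathcal D$, independent of the particles. Define
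\[
Y=\Xi-\sum_i\kk_{x_i}\ \text{ restricted to }\mathcal S_\ell,\qquad\omega=\big((n_b)_b,Y\big),\qquad\F_\ell=\sigma(\omega).
\]
We identify $Y$ with its coordinates in an orthonormal basis, and use the version of $Y(\kk_x)$ which is harmonic in $x$. This completes the definition \eqref{kappa}. We write $\C_b=I-\kappa_b=\Cov(P_b|\F_\ell)/|b|$ and $\C^{\ell,t}=I-\kappa_N^{\ell,t}$.

Let $\bar E$ be the gradient field in $L^2$ with divergence $\lambda(\sum n_bu_b+\rho-\mu)$, and set
\begin{gather*}
\varphi(x)=\langle\bar E,\K_x\rangle+Y(\kk_x)+\tfrac12\lim_{r\to0}\big(\|\K_x^r\|^2+\beta\log r\big),\\
Z_b(n,\varphi)=\frac1{n!}\int_{b^n}\exp\Big(-\sum_{i<j}\langle\K_{x_i},\K_{x_j}\rangle-\sum_i\varphi(x_i)\Big)\prod_iw(x_i)\,dx_i .
\end{gather*}

\begin{lem}\label{Markov}
\begin{enumerate}
\item[(a)] With respect to counting measure on $\{\sum n_b=N\}$ times the standard Gaussian measure, $\omega$ has density proportional to $e^{-\|\bar E\|^2/2}\prod_bZ_b(n_b,\varphi)$. Given $\F_\ell$, the cells are independent, and the law of the particles in $b$ is the normalized integrand of $Z_b(n_b,\varphi)$.
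\item[(b)] If $t\ge\ell$, then $\F_t\subseteq\F_\ell$. More precisely, the process $Y$ at scale $t$ is the restriction to $\mathcal S_t$ of $Y-\sum_bn_bJ_b$. Here $J_b$ is any $L^2$ field supported in the $t$-cell $B\supseteq b$ with $\dv J_b=\lambda(u_b-u_B)$.
\item[(c)] Let $A\in C_c^\infty$, and let $f$ be bounded with $\Delta f=\dv A$. Then
\[
\lambda^2\Var\Big(\sum_if(x_i)\Big)\ge\|\nabla f\|^2-\|A\|^2+\sum_b\E\Var(\xi_b(A)\,|\,\F_\ell).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\kk=\sum_i\kk_{x_i}$. By the Cameron--Martin formula, the particles and $Y$ have joint density proportional to $e^{-\mathcal H}\prod w(x_i)$, where
\begin{equation}\label{H}
\mathcal H=\tfrac\beta2\En(q)+Y(\kk)+\tfrac12\|\kk\|^2 .
\end{equation}
The divergence-free part of $\bar E+\sum\K^r_{x_i}$ is $\kk$. Its gradient part has squared norm $\beta\En(q)-N\beta\log r+o(1)$ as $r\to0$. By Pythagoras,
\[
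\mathcal H=\tfrac12\|\bar E\|^2+\sum_{i<j}\langle\K_{x_i},\K_{x_j}\rangle+\sum_i\varphi(x_i).
\]
Particles in different cells do not interact in this formula, which proves (a).

Two choices of $J_b$ differ by a divergence-free field supported in $B$, so they act in the same way on $\mathcal S_t\subseteq\mathcal S_\ell$. For each $x\in b$, the difference of the fields $\K_x$ at scales $t$ and $\ell$ is one such choice. This proves (b).

For (c), note that $\Pi A=A-\nabla f$. Let $G=\Xi(\Pi_\ell A)-\lambda\sum f(x_i)$. By independence, $\Var G\le\|A\|^2-\|\nabla f\|^2+\lambda^2\Var(\sum f(x_i))$. By \eqref{K}, $G-\sum_b\xi_b(A)$ is $\F_\ell$-measurable. Now use $\Var G\ge\E\Var(G|\F_\ell)$ and (a).
\end{proof}

Apply (c) with $f=0$ and a divergence-free $A$ which equals a unit vector on $b$ and has $\|A\|^2\le C|b|$. This gives the first bound below. The second is the law of total variance.
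\begin{equation}\label{mono}
\E\tr\C_b\le C\ \text{ for cells of any size},\qquad |B|\,\C_B\ge\sum_{b\subseteq B}|b|\,\E[\C_b\,|\,\F_t]\ \text{ for a $t$-cell }B.
\end{equation}
Since $\C_b\ge0$, the matrices $\kappa_N^{\ell,t}$ are tight. We define dielectric limits in the same way for sequences $\P_{\rho_N}$ with $\rho_N\in\mathcal R(k,\Gamma)$. Sections 3 and 4 prove the following.

\begin{prop}\label{zero}
In each of the three regimes, with $\delta$ depending only on $\beta,\vartheta,\Lambda,\Gamma$ and $\eta$, every dielectric limit of a sequence $\P_{\rho_N}$ with $\rho_N\in\mathcal R(k,\Gamma)$ is almost surely $0$.
\end{prop}

We will also use Bogovski\u{\i}'s solution of the divergence equation. For smooth compactly supported probability densities $\sigma,\sigma'$, define the field $\mathcal B(\sigma,\sigma')$ by
\[
\langle\mathcal B(\sigma,\sigma'),\phi\rangle=\iint\int_0^1(y-x)\cdot\phi(x+s(y-x))\,ds\,\sigma(x)\sigma'(y)\,dx\,dy .
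\]
It is smooth, has divergence $\sigma-\sigma'$, and is supported in the convex hull of the two supports. Suppose that $\sigma$ is a bump at scale $r$ about a point $z$, and that $\sigma'$ is a bump at scale $r'\gtrsim r$ within distance $Cr'$ of $z$. Then the law of $x+s(y-x)$ is a bump at scale $r+sr'$ about $z$. Integrating in $s$ gives
\begin{equation}\label{Bog}
|\nabla^j\mathcal B(\sigma,\sigma')(y)|\le C(r+|y-z|)^{-1-j},\qquad j=0,1 .
\end{equation}

\subsection{Proof of Proposition \ref{frac} and Theorem \ref{main}}

\begin{proof}[Proof of Proposition \ref{frac}]
We may assume that $\Gamma$ is an even integer. Let $\ep>0$. We claim that there is $\ell$ such that, for all large $N$,
\begin{equation}\label{uniform}
\E_\rho\C_b\ge(1-\ep)I\qquad\text{for all }\rho\in\mathcal R(k,\Gamma)\text{ and all $\ell$-cells }b\subseteq\Sigma .
\end{equation}
Otherwise there are, along a subsequence, charges $\rho_N$, unit vectors $u_N\to u$ and cells $Q_N$ with sides tending to infinity, such that $u_N\cdot\E\C_{Q_N}u_N<1-\ep$. By \eqref{mono}, the same holds for every $\C^{\ell,t}$ formed in $Q_N$. By Fatou's lemma some dielectric limit has $\E\,u\cdot\kappa u\ge\ep$, contrary to Proposition \ref{zero}.

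Fix the points $z_a$, and let $F(\gamma)=\log\big(Z(\sum\gamma_a\eta_{z_a})/Z(0)\big)$ on the polytope $\{\sum\gamma_a=0,\ \sum|\gamma_a|\le\Gamma\}$. Take a unit direction $\gamma'$ with $\sum\gamma'_a=0$, and put $\rho'=\sum\gamma'_a\eta_{z_a}$ and $f=-\g*\rho'$. Since $\|\nabla f\|^2=2\pi\En(\rho')$, formula \eqref{Laplace} gives
\[
\partial_{\gamma'}^2F=\frac\beta{2\pi}\Big(\lambda^2\Var_\rho\Big(\sum_if(x_i)\Big)-\|\nabla f\|^2\Big).
\]
Let $\sigma_a$ be a bump at scale $cL$ well inside the sector which \textbf{(A3)} attaches to a point of $\Sigma$ nearest to $z_a$. Let
\[
A=2\pi\sum_a\gamma'_a\big(\mathcal B(\eta_{z_a},\sigma_a)+\mathcal B(\sigma_a,\sigma_1)\big),
\]
so that $\dv A=\Delta f$. By \eqref{Bog}, $\|A\|^2\le C\log N$. The cells which are not contained in $\Sigma$ contribute at most $C_\ell$ to $\|A\|^2$. In the other cells we use \eqref{xi} and \eqref{uniform}; by Lemma \ref{density} and \eqref{Bog}, the errors sum to at most $C_\ell$. Lemma \ref{Markov}(c) therefore gives $\partial^2_{\gamma'}F\ge-C\ep\log N-C_\ell$.

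Thus $F$ becomes convex after adding $o(\log N)|\gamma|^2$. The vertices of the polytope are the integer points $\frac\Gamma2(e_a-e_b)$, where $F\le C$ by Lemma \ref{integer}. Hence $F\le o(\log N)$ everywhere. Since $F(0)=0$, convexity also gives $F(\gamma)\ge-F(-\gamma)-o(\log N)$. So $F=o(\log N)$. We conclude by \eqref{Laplace}, because
\[
\tfrac12\En\Big(\sum_a\gamma_a\eta_{z_a}\Big)=-\sum_{a<b}\gamma_a\gamma_b\log(1+|z_a-z_b|)+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Here $\rho=0$, and we use Proposition \ref{frac} with $\Gamma=4/\sqrt\beta$. The target is $\frac2{\sqrt\beta}\log L$.

\emph{Step 1: the potential at a given point.} We show that
\begin{equation}\label{onepoint}
\sup_{z\in\Sigma^*}\E|h_\eta(z)|=o(\log L).
\end{equation}
Proposition \ref{frac} with two small charges gives $\E|h_\eta(z)-h_\eta(y)|=o(\log L)$, uniformly on $\Sigma^*$. Also $\E|h(y)-h_\eta(y)|\le C$ by Lemma \ref{density}. Let $\nu$ be the harmonic measure of $\Sigma^*$ from infinity. It suffices to bound $\E|\int h\,d\nu|$.

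Off $\Sigma^*$ the function $h$ is subharmonic, and it vanishes at infinity, so $\int h\,d\nu\ge0$. In the same region, $\Delta(d^2)\le4$ gives $\Delta(1+d^2)^{-1}\ge c(1+d)^{-4}$, while $\Delta\E h=2\pi w\Psi\le C(1+d)^{-4}$. So $\E h-M(1+d^2)^{-1}$ is superharmonic there for a constant $M$, and it vanishes at infinity. Hence $\E\int h\,d\nu\le M$, which proves \eqref{onepoint}.

\emph{Step 2: upper bound.} Choose $y_1,\dots,y_k\in\Sigma$ at mutual distances at least $c_kL$. Let $\bar h=\frac1k\sum h_\eta(y_a)$ and $\gamma=2/\sqrt\beta$. By Proposition \ref{frac}, $\E e^{\beta\gamma(h_\eta(z)-\bar h)}\le L^{2+2/k+o(1)}$ for $z\in\Sigma^*$. Since $\Delta h\ge-C$, we have $e^{\beta\gamma\max_\Sigma h}\le C\int_{\Sigma^*}e^{\beta\gamma h_\eta}$. By Markov's inequality and \eqref{onepoint}, with probability tending to one,
\[
\max_\Sigma h\le\frac{4+3/k}{\beta\gamma}\log L .
\]
Here $k$ is arbitrary, and $\sup_{\R^2}h=\max_\Sigma h$ by the maximum principle.

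\emph{Step 3: independent increments.} Fix $0<\theta<2/\sqrt\beta$ and $\ep>0$. Let $\tau=1/m$, with the integer $m$ so large that $\theta\beta(\theta/2+\tau)\le2(1-\tau)$. Let $Q_N\subseteq\D$ be a cell of side comparable to $L$. It suffices to argue along a subsequence of any given subsequence. By Proposition \ref{zero} and $\kappa_b\le I$, we may then fix $\ell$ and $t$ such that the positive part of the top eigenvalue of $\kappa_N^{\ell,t}$ has mean as small as we wish for large $N$.

Let $z$ be a point of $\mathbb Z^2$ in $\frac12Q_N$, and let $1\le j\le m-4$. Let $U_j(z)$ be the union of the $t$-cells $B$ with $L^{j\tau}\le|c_B-z|<L^{(j+1)\tau}$. Let $G_j(z)$ be $\sum_{x_i\in U_j(z)}\log|z-x_i|$ minus its conditional mean given $\F_\ell$, and let $s_j(z)$ be its conditional variance. By Lemma \ref{density}, with probability tending to one all $\ell$-cells of $Q_N$ have $n_b\le\log L$. On this event,
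\[
s_j(z)=\frac{1}{2\pi\beta}\sum_{B\subseteq U_j(z)}\ \sum_{b\subseteq B}|b|\,\frac{(c_B-z)\cdot\C_b(c_B-z)}{|c_B-z|^4}+o(1).
\]
With $I$ in place of $\C_b$, the right side would be $\frac\tau\beta\log L+o(1)$. Also $\E s_j(z)\le C_\ell\log L$. So by \eqref{onepoint} the remainder $G_0(z)=h_\eta(z)-\sum_{j\ge1}G_j(z)$ has $\E|G_0(z)|=o(\log L)$.

Now average over $z$ and use Markov's inequality. On an $\F_\ell$-measurable event of probability at least $1-\ep$, the bound on $n_b$ holds and there is a set $\mathcal Z$ of at least $cL^2$ points $z$ such that
\[
(1-\tau)\frac\tau\beta\log L\le s_j(z)\le(\log L)^{3/2}\ \text{ for all }j,\qquad\P\big(G_0(z)<-\tau\log L\,|\,\F_\ell\big)\le\ep .
\]

\emph{Step 4: lower bound.} We work on this event, conditionally on $\F_\ell$. Let $G$ be a linear combination, with bounded coefficients, of the $G_j(z)$ and $G_j(z')$ with $j\ge1$. It is a sum of independent centered terms, and the cubes of their suprema sum to $O(L^{-\tau}\log^3L)$. Hence
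\begin{equation}\label{Gauss}
\log\E e^G=\tfrac12\Var G+o(1).
\end{equation}
Put $t_j=\theta\tau\log L/s_j(z)$ and $D_j(z)=\exp(t_jG_j(z)-\frac12t_j^2s_j(z))$. Let $D(z)$ be $\prod_jD_j(z)$ times the indicator that $|G_j(z)-\theta\tau\log L|\le\tau^2\log L$ for all $j$. By \eqref{Gauss} and the Chernoff bound under the tilted law, $\E D(z)=1+o(1)$. By the choice of $\tau$, we have $D_j(z)\le L^{2\tau}$ whenever $D(z)\ne0$.

If $|z-z'|>3L^{(m-3)\tau}$, then $D(z)$ and $D(z')$ are independent. Otherwise, let $i\ge0$ be minimal with $|z-z'|\le3L^{(i+1)\tau}$. Bound each $D_j(z')$ with $j\ge i-1$ by $L^{2\tau}$; there are at most $m-i-2$ of them. For $j\le i-2$, the covariance of $G_j(z')$ with any $G_{j'}(z)$ is $O(L^{-\tau}\log^2L)$. So \eqref{Gauss} gives $\E D(z)D(z')\le2L^{2\tau(m-i-2)}$. Such pairs form a fraction $O(L^{-2\tau(m-i-1)})$ of all pairs.

It follows that $|\mathcal Z|^{-1}\sum_{z\in\mathcal Z}D(z)\to1$ in $L^2$. As $G_0(z)$ is independent of $D(z)$, the points with $G_0(z)<-\tau\log L$ contribute at most $\ep+o(1)$ in mean. So with probability at least $1-3\ep$, some $z\in\mathcal Z$ has
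\[
\max_\D h\ge h_\eta(z)\ge\big((1-4\tau)(\theta-\tau)-\tau\big)\log L .
\]
Letting $\ep,\tau\to0$ and $\theta\to2/\sqrt\beta$ completes the proof.
\end{proof}

\section{Main Technical Estimate}

In this section $\beta$ and the substrate are arbitrary. We prove Theorem \ref{jump} for all sequences $\P_{\rho_N}$ with $\rho_N\in\mathcal R(k,\Gamma)$, in the following form.

\begin{prop}\label{KT}
Let $\kappa_0$ be a matrix of rank $r$ in the support of a dielectric limit. Let $a$ be a smooth positive function of mean one on the unit circle, and put $\mathcal Q=\fint_{|u|=1}a(u)^2\,u\cdot\kappa_0u$. Then $\beta\mathcal Q\ge2r$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{jump}]
Let $\kappa_0\ne0$ be in the support, so that $r\ge1$ and $\kappa_0\le I$. If $\kappa_0$ had an eigenvalue $\le0$, concentrating $a$ near the corresponding direction would give $\inf_a\mathcal Q\le0$. So $\kappa_0>0$ and $r=2$. The choice $a(u)\propto1/(u\cdot\kappa_0u)$ gives $\mathcal Q=\sqrt{\det\kappa_0}$.
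\end{proof}

We first show that a typical cell can gain or lose a particle. For $\varsigma>0$, call an $\ell$-cell $b$ \emph{good} if $1\le n_b\le1/\varsigma$ and if, given $\F_\ell$, the probability that some particle of $b$ lies within distance $\varsigma$ of $\partial b$ is at most $1/4$.

\begin{lem}[Good Cells]\label{good}
Let $7b\subseteq\Sigma$. Then $\P(b\text{ is not good})\le C\ell^{-2}\log\ell+C\ell^2\varsigma$. There is $c(\ell,\varsigma)>0$ such that every good cell satisfies
\[
\C_b\ge cI,\qquad Z_b(n_b+1,\varphi)\,Z_b(n_b-1,\varphi)\ge c\,Z_b(n_b,\varphi)^2 .
\]
\end{lem}
\begin{proof}
If $n_b=0$ and $\ell$ is large, then $O_b\ge c\ell^2$ by Lemma \ref{osc}(a). So the probability bound follows from Lemma \ref{osc}(b), the bound $\Psi\le C$, and Markov's inequality.

Condition on $\F_\ell$ and on all particles but one, which lies in $b$. By \eqref{H} and the harmonicity of $\kk_x$, its density is $w(x)\exp(v(x)-\frac12\|\kk_x\|^2)$ with $\Delta v\ge-C$. The norm $\|\kk_x\|$ is bounded away from $\partial b$. By the sub-mean value inequality, the density is at most $C(\ell,\varsigma)$ at distance at least $\varsigma$ from $\partial b$. In a good cell, each projection of $P_b$ therefore has conditional probability at most $1/2$ of lying in any sufficiently short interval. This gives $\C_b\ge cI$.

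Finally, let $n=n_b$, and let $(x_i)$ and $(x_i')$ be conditionally independent samples of the particles in $b$. Moving $x_1'$ from the second sample to the first shows that
\[
\frac{Z_b(n+1,\varphi)Z_b(n-1,\varphi)}{Z_b(n,\varphi)^2}=\frac n{n+1}\,\E\Big[\exp\Big(\sum_{j\ge2}\langle\K_{x_1'},\K_{x_j'}\rangle-\sum_{j\ge1}\langle\K_{x_1'},\K_{x_j}\rangle\Big)\Big|\,\F_\ell\Big].
\]
With conditional probability at least $1/2$, the point $x_1'$ is at distance at least $c(\ell,\varsigma)$ from all the $x_j$. Now use \eqref{K}.
\end{proof}

Let $b^+\ne b^-$ be $\ell$-cells, and put $m_b=\mathbf 1_{b=b^+}-\mathbf 1_{b=b^-}$. Let $A$ be a bounded, compactly supported field with $\dv A=\lambda(u_{b^+}-u_{b^-})$. When $n_{b^-}\ge1$, define
\[
T_A\omega=\big((n_b+m_b)_b,\ Y+\Pi_\ell A\big).
\]

\begin{lem}[Moving One Particle]\label{move}
The map $T_A$ adds $\varphi_A(x)=\langle\K_x,A\rangle$ to $\varphi$. There is $R_A\ge0$, vanishing when $n_{b^-}=0$, such that $\E[R_A\,G\circ T_A]\le\E G$ for all $G\ge0$. When $n_{b^+},n_{b^-}\ge1$,
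\begin{equation}\label{RR}
R_AR_{-A}\ge e^{-\|A\|^2}\prod_b\frac{Z_b(n_b+m_b,\varphi+\varphi_A)\,Z_b(n_b-m_b,\varphi-\varphi_A)}{Z_b(n_b,\varphi)^2}.
\end{equation}
\end{lem}
\begin{proof}
The map adds $A-\Pi A$ to $\bar E$, and adds $\langle\K_x,\Pi A\rangle$ to $Y(\kk_x)$. This is the first claim. By Lemma \ref{Markov}(a) and the Cameron--Martin formula, the factor in the change of variables is
\[
R_A=\exp\Big(-\langle\bar E,A\rangle-Y(\Pi_\ell A)-\tfrac12\|A-\Pi A\|^2-\tfrac12\|\Pi_\ell A\|^2\Big)\prod_b\frac{Z_b(n_b+m_b,\varphi+\varphi_A)}{Z_b(n_b,\varphi)} .
\]
The linear terms cancel in $R_AR_{-A}$.
\end{proof}

The field $A$ will be built scale by scale. Let $H$ be a large power of $2$. The \emph{children} of a cell are the $H^2$ cells in it which are $H$ times smaller. Let $\sigma_B$ be the rescaled copy of $\eta$ supported in the disk inscribed in $\frac12B$. In the rest of this section, constants $C$ may depend on $\kappa_0$ and $a$, but not on $H$ or $\ell$. Constants $C'$ may also depend on $H$, $\ell$ and $\varsigma$.

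\begin{lem}\label{profile}
Let $B$ be a child of $B'$, of side $t$, and let $d_B=\dist(c_B,\partial B')$. There is a smooth field $A_B$ supported in $B'$ such that $\dv A_B=\lambda(\sigma_B-\sigma_{B'})$ and
\[
|A_B(y)|\le\frac C{t+|y-c_B|},\qquad|\nabla A_B|\le\frac{C'}{t^2},\qquad\int A_B\cdot\kappa_0A_B\le\beta\mathcal Q\log H+C\log\frac{Ht}{d_B}.
\]
\end{lem}
\begin{proof}
Put the origin at $c_B$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Consider the field
\[
\frac\lambda{2\pi}\,a\Big(\frac y{|y|}\Big)\frac y{|y|^2}\,\big(\chi(2|y|/t)-\chi(|y|/d_B)\big).
\]
Its divergence is $\lambda(\sigma-\sigma')$, where $\sigma$ is a bump at scale $t$ in $B$ and $\sigma'$ is a bump at scale $d_B$ in $B'$. Its quadratic form is $\beta\mathcal Q\log(d_B/t)+O(1)$. Add $\lambda\mathcal B(\sigma_B,\sigma)+\lambda\mathcal B(\sigma',\sigma_{B'})$ and use \eqref{Bog}.
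\end{proof}

\begin{proof}[Proof of Proposition \ref{KT}]
Fix $H$, and let $p>0$ be the probability of $\{|\kappa-\kappa_0|<1/H\}$ under the dielectric limit. We will choose $\ell$ large, then $\varsigma$ small, then an integer $J$ large, and finally $N$ large. The values of $\ell$ and $N$ are taken along the defining subsequences. No constant depends on $J$ or $N$. Put $\ell_j=H^j\ell$.

\emph{Step 1: the moves.} Choose an $\ell_J$-cell $B$ uniformly in $Q_N$, and a pair $s=(b^+,b^-)$ of $\ell$-cells independently and uniformly in $B$. Expectations now include these choices. Let $B_j^\pm$ be the $\ell_j$-cell containing $b^\pm$, let $c_j^\pm$ be its center, and put $s_j=(B_j^+,B_j^-)$. We say that $s$ is \emph{split} if $B^+_{J-1}\ne B^-_{J-1}$. Define
\[
A^\pm=-\int\K_x\,\sigma_{b^\pm}(x)\,dx+\sum_{j=0}^{J-1}A_{B_j^\pm},\qquad A=A^+-A^- .
\]
The first term of $A^\pm$ is supported in $b^\pm$ and is bounded by $C/\ell$. We have $\dv A=\lambda(u_{b^+}-u_{b^-})$. Write $T_s=T_A$ and $R_s=R_A$. The reversed pair $\bar s=(b^-,b^+)$ corresponds to $-A$. With $r_b=\ell+\min_\pm|c_b-c_0^\pm|$, Lemma \ref{profile} gives
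\begin{equation}\label{Abound}
\sup_b|A|\le C/r_b\ \text{ for all }b,\qquad\sup_b|\nabla A|\le C'/r_b^2\ \text{ for }b\ne b^\pm .
\end{equation}

\emph{Step 2: two monotone quantities.} We pass to a subsequence along which the limits in $N$ below exist. By \eqref{mono}, $v(t)=\lim_N\E\tr\C^{t,t}$ is nondecreasing and bounded. Let
\[
X_j^\pm=\E[P_{B_j^\pm}\,|\,\F_\ell]-\E[P_{B_j^\pm}\,|\,\F_{\ell_j}],
\]
where the conditional expectations are taken with the cell held fixed. Since $B_j^\pm$ is uniform in $Q_N$, the law of total variance gives
\begin{equation}\label{noise}
\lim_N\E|X_j^\pm|^2=\ell_j^2\big(v(\ell_j)-v(\ell)\big)\le\ell_j^2\big(v(\infty)-v(\ell)\big).
\end{equation}

Next, let $\C$ be the function equal to $\C_b$ on each $\ell$-cell $b$. Since $|\C_b|\le Cn_b^2$, its moments are bounded for fixed $\ell$. For $t\le t'$, orthogonality of the spatial averages gives $\E|\C^{\ell,t}-\C^{\ell,t'}|^2=\E|\C^{\ell,t}|^2-\E|\C^{\ell,t'}|^2$. Hence
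\begin{equation}\label{Cauchy}
\lim_{t\to\infty}\,\sup_{t'\ge t}\,\lim_N\E|\C^{\ell,t}-\C^{\ell,t'}|^2=0 .
\end{equation}
In particular, the limit in $t$ which defines $\kappa$ can be taken along $t=\ell_J$. Let $\bar\C=I-\bar\kappa$ be the average of $\C$ over $B$, and set
\[
\ep_j^\pm=\sup\Big\{\Big|\fint_{B_j^\pm}(\C-\bar\C)\phi\Big|:\ |\phi|\le1,\ |\nabla\phi|\le1/\ell_j\Big\}.
\]
Approximate $\phi$ by a constant on each $\ell_{\lfloor j/2\rfloor}$-cell and use \eqref{Cauchy}. This shows that
\begin{equation}\label{homog}
\limsup_N\E\,\ep_j^\pm\ \text{ is bounded, and tends to $0$ as $j\to\infty$, uniformly in $J\ge j$.}
\end{equation}

\emph{Step 3: the energy.} Suppose that $s$ is split and that $b^+$ and $b^-$ are good. By Lemma \ref{good}, their factors in \eqref{RR} are at least $1/C'$. Any other cell contributes $\E[e^{\xi}|\F_\ell]\,\E[e^{-\xi}|\F_\ell]$ with $\xi=\xi_b(A)$. The logarithm of this is at least $\Var(\xi|\F_\ell)-C\sup|\xi|^3$. By \eqref{xi} and \eqref{Abound},
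\[
\log(R_sR_{\bar s})\ge-\int A\cdot(I-\C)A-C'\sum_{b\subseteq B}(1+n_b)^3r_b^{-3}.
\]
The last sum has mean at most $C'$. In the integral, write $I-\C=\kappa_0+(\bar\kappa-\kappa_0)+(\bar\C-\C)$.

For the third term, expand $A\otimes A$ and group the products according to the finer of their two scales. This bounds its contribution by $C'\sum_{j,\pm}\ep_j^\pm$, which has mean $o(J)$ by \eqref{homog}. When $|\bar\kappa-\kappa_0|<1/H$, the second term contributes at most $C\|A\|^2/H\le CJ$.

For the first term, note that $\int|A_{B_i^\pm}|\le C\ell_{i+1}$, while the pieces with $j>i$ sum to at most $C/\ell_{i+1}$ pointwise. Also $A_{B_i^+}$ and $A_{B_i^-}$ do not overlap for $i\le J-2$. So the cross terms total at most $CJ+C'$. The diagonal terms are bounded by Lemma \ref{profile}. The logarithms in its error terms are i.i.d.\ with mean at most $C$, so the law of large numbers applies to them.

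We conclude as follows. Outside an event whose probability tends to $0$ as $N\to\infty$ and then $J\to\infty$,
\begin{equation}\label{energy}
\sqrt{R_sR_{\bar s}}\ge H^{-\beta\mathcal QJ}e^{-CJ}
\end{equation}
holds whenever $s$ is split, $b^\pm$ are good, and $|\bar\kappa-\kappa_0|<1/H$.

\emph{Step 4: locating the two cells.} Let $s$ be split, $n_{b^-}\ge1$, and $1\le j\le J-1$. Let $A^{(j)}=\sum_{i\ge j}(A_{B_i^+}-A_{B_i^-})$, which depends only on $s_j$. The rest of $A^\pm$ is supported in $B_j^\pm$ and has divergence $\lambda(u_{b^\pm}-\sigma_{B_j^\pm})$. Therefore
\begin{equation}\label{dipole}
\int_{B_j^\pm}(A-A^{(j)})=\mp\lambda(c_0^\pm-c_j^\pm).
\end{equation}
Subtracting $J_{b^\pm}$ from this rest leaves a field supported in $B_j^\pm$ with divergence $\lambda(u_{B_j^\pm}-\sigma_{B_j^\pm})$. Its action on $\mathcal S_{\ell_j}$ depends only on $B_j^\pm$. By Lemma \ref{Markov}(b), $T_s$ thus acts on the data at scale $\ell_j$ by a translation which depends only on $s_j$. Consequently \emph{the data of $\omega$ at scale $\ell_j$ can be recovered from $s_j$ and $T_s\omega$}, and
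\[
\Theta_j^\pm=\E[P_{B_j^\pm}|\F_\ell](T_s\omega)-\E[P_{B_j^\pm}|\F_{\ell_j}](\omega)\mp\lambda c_j^\pm-(I-\kappa_0)\int_{B_j^\pm}A^{(j)}
\]
is a function of $s_j$ and $T_s\omega$ alone. The choice of versions is irrelevant, since $R_s>0$ almost surely on $\{n_{b^-}\ge1\}$.

In a cell $b\ne b^\pm$, the map $T_s$ tilts the conditional law by $e^{-\xi_b(A)}$. By \eqref{xi} and \eqref{Abound}, this changes the conditional mean of $P_b$ by $\int_b\C A+O(C'n_b^3r_b^{-2})$. In $b^\pm$ the mean changes by $\pm\lambda c_0^\pm+O(C'(1+n_{b^\pm}))$. Summing over $b\subseteq B_j^\pm$ and using \eqref{dipole}, we obtain
\[
\big|\Theta_j^\pm\mp\lambda\kappa_0(c_0^\pm-c_j^\pm)\big|\le C\ell_j|\bar\kappa-\kappa_0|+\mathrm{Err}_j^\pm,
\]
where
\[
\mathrm{Err}_j^\pm=|X_j^\pm|+C'\sum_{i\le j}\ell_i\ep_i^\pm+C'\sum_{b\subseteq B_j^\pm}(1+n_b)^3r_b^{-2}.
\]
Say that $(j,\pm)$ \emph{fails} if $\mathrm{Err}_j^\pm>\ell_{j-1}$. By \eqref{homog} and Lemma \ref{density}, the last two terms have mean $o(\ell_j)$ as $j\to\infty$. By \eqref{noise}, the probability of failure for large $N$ is at most $4H^2(v(\infty)-v(\ell))+o_j(1)$. So if $\ell$, $J$ and $N$ are large, then with probability at least $1-p/20$ there are at most $J/\log H$ failures.

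If $(j,\pm)$ does not fail and $|\bar\kappa-\kappa_0|<1/H$, then $B_{j-1}^\pm$ belongs to the list
\[
\mathcal L_j^\pm=\big\{\text{children }B'\text{ of }B_j^\pm:\ |\Theta_j^\pm\mp\lambda\kappa_0(c_{B'}-c_j^\pm)|\le C\ell_{j-1}\big\}.
\]
Because $\kappa_0$ has rank $r$, this list has at most $C_1H^{2-r}$ elements, with $C_1\ge1$ independent of $H$.

\emph{Step 5: the entropy.} Regard $\mathcal L_j^\pm$ as a function of $s_j$ and of an arbitrary state $\omega'$, empty where it is undefined. Put $\pi_s=0$ if $s$ is not split, and otherwise
\[
\pi_s(\omega')=H^{-4}\prod_{j=1}^{J-1}\prod_\pm\frac1{2H^2}\Big(1+\frac{H^r}{C_1}\mathbf 1\big\{B_{j-1}^\pm\in\mathcal L_j^\pm(s_j,\omega')\big\}\Big).
\]
Summing successively over $s_0,s_1,\dots$ shows that $\sum_s\pi_s\le1$ for each $B$. By Lemma \ref{move}, $\sum_s\E[R_s\,\pi_s\circ T_s]\le1$ for each $B$, and likewise with $\bar s$. There are $H^{4J}$ pairs. For the random pair $s$ we therefore have
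\begin{equation}\label{count}
H^{4J}\,\E\sqrt{R_sR_{\bar s}\,\pi_s(T_s\omega)\,\pi_{\bar s}(T_{\bar s}\omega)}\le1 .
\end{equation}

For large parameters, $|\bar\kappa-\kappa_0|<1/H$ with probability at least $3p/4$. Independently, $s$ is split with probability at least $3/4$. By Lemma \ref{good}, both $b^\pm$ are good with probability at least $1-p/20$. Hence with probability at least $p/4$ all these events occur, \eqref{energy} holds, and each of $s$ and $\bar s$ has at most $J/\log H$ failures. In that case $\pi_s(T_s\omega)$ and $\pi_{\bar s}(T_{\bar s}\omega)$ are both at least $H^{(2r-4)J}e^{-CJ}$. So \eqref{count} gives
\[
\tfrac p4\,H^{(2r-\beta\mathcal Q)J}e^{-CJ}\le1 .
\]
Letting $J\to\infty$ yields $(2r-\beta\mathcal Q)\log H\le C$. Since $C$ does not depend on $H$, we conclude that $\beta\mathcal Q\ge2r$.
\end{proof}

\section{Excluding the Dielectric Alternative}

It remains to prove Proposition \ref{zero}. By Section 3, it is enough to show that every dielectric limit satisfies $\det\kappa<16/\beta^2$ almost surely.

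\subsection{High Temperature}
For $\beta<4$ this follows from $0\le\kappa\le I$. For $\beta=4$ we show that $\kappa<I$. Given $\ep>0$, Lemma \ref{good} provides $\ell_*$ and $c>0$ such that each $\ell_*$-cell with $7b\subseteq\Sigma$ has $\C_b\ge cI$ with probability at least $1-\ep$. By \eqref{mono} and Markov's inequality, for all $t\ge\ell\ge\ell_*$ and large $N$ we have $\C^{\ell,t}\ge\frac c2I$ with probability at least $1-3\ep$. So $\kappa<I$ with probability at least $1-3\ep$, and $\ep$ is arbitrary.

\subsection{A Sum Rule}
For the other two regimes we bound $\C_b$ from below by an integration by parts. We only consider $\ell$-cells with $7b\subseteq\Sigma\setminus\supp\rho$ and $|c_b|\ge\ell^2$. These fill a fraction of $Q_N$ which tends to one. For fixed $\ell$, the difference between $\mu$ and the constant $\bar\mu=\mu(c_b)$ tends to $0$ in $C^{0,\alpha}(7b)$ as $N\to\infty$.

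Fix $\ep>0$. Let $0\le\chi\le1$ be the rescaling to $b$ of a fixed smooth, compactly supported cutoff, with $\int\chi\ge(1-\ep)|b|$. Constants may depend on this cutoff. Let $\psi=\chi\mathsf v$, where $\mathsf v$ is either a constant unit vector or the rotation field $x^\perp/|c_b|$. Put $u=\mathsf v(c_b)$, and let $\partial=\sum_i\psi(x_i)\cdot\nabla_{x_i}$ act at fixed $Y$.

Let $S$ be defined by $\E[SG|\F_\ell]=\E[\partial G|\F_\ell]$ for smooth functions $G$ of the particles. Expanding a square gives, for every $s\in\R$,
\begin{equation}\label{CR}
|b|\;u\cdot\C_bu\ge2s\lambda\,\E\Big[\sum_iu\cdot\psi(x_i)\,\Big|\,\F_\ell\Big]-s^2\,\E[S^2|\F_\ell].
\end{equation}
The first two derivatives of $\g(x_i-x_j)$ along $\partial$ are bounded, so the singularity of $\g$ does not affect the integrations by parts.

By scaling, $\|\nabla_x^j\kk_x\|\le C\ell^{-j}$ on $\supp\chi$. The field $\int\dv\psi(x)\K_x\,dx$ differs from $\lambda\psi$ by a divergence-free field supported in $b$. Hence $\int\psi\cdot\nabla_x\kk_x\,dx=-\lambda\Pi_\ell\psi$. Lemma \ref{osc}(a) now gives, for large $N$ and $\kk=\sum_i\kk_{x_i}$,
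\begin{equation}\label{image}
\|\partial\kk\|\le\lambda\bar\mu\|\Pi\psi\|+CO_b/\ell,\qquad\Big|\sum_i\chi(x_i)^j-\bar\mu\int\chi^j\Big|\le CO_b\quad(j=1,2).
\end{equation}

\subsection{Weak Substrates}
Call $b$ \emph{regular} if $\E[O_b|\F_\ell]\le\ell$. Such a cell has $n_b\le C\ell^2$, and hence $\|\partial\kk\|\le C\ell$. Deleting $W''$ from the conditional law of a regular cell changes its density by a factor between $e^{-C\delta\ell^2}$ and $e^{C\delta\ell^2}$. The same holds for variances and for means of nonnegative variables. We will choose $\delta$ after $\ell$, so we may compute with $W''$ deleted.

Let $\mathcal H'=\mathcal H+\beta\sum W'(x_i)$, with $\mathcal H$ as in \eqref{H}. For $\mathsf v=u$ constant, two integrations by parts give
\[
\E[S^2|\F_\ell]=\E\Big[\nabla^2\mathcal H'(\psi,\psi)+\sum_i(u\cdot\nabla\chi(x_i))^2\,\Big|\,\F_\ell\Big],
\]
where the Hessian is evaluated on the vector $(\psi(x_i))_i$. Now sum over $u=e_1,e_2$. The pair interactions contribute $(\chi(x_i)-\chi(x_j))^2\Delta\g(x_i-x_j)=0$. The second derivatives of $\kk_x$ also cancel, since $\kk_x$ is harmonic. By \textbf{(W)} we have $\Delta W'\le2\pi\vartheta\mu$, so
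\[
\sum_u\nabla^2\mathcal H'(\psi,\psi)\le\lambda^2(1+\vartheta)\sum_i\mu(x_i)\chi(x_i)^2+\sum_u\|\partial\kk\|^2 .
\]
By Plancherel, $\sum_u\|\Pi(\chi u)\|^2=\int\chi^2$. So in a regular cell \eqref{image} gives
\[
\sum_u\E[S^2|\F_\ell]\le\lambda^2\bar\mu^2(2+\vartheta)|b|+C\ell .
\]
Sum \eqref{CR} over $u$, with $s=2/(\lambda\bar\mu(2+\vartheta))$. Taking $\ell=\ell_*$ large and then $\delta$ small, we obtain $\tr\C_b\ge\frac4{2+\vartheta}-5\ep$ in every regular cell.

By Lemma \ref{osc}(c), the fraction of irregular cells in a $t$-cell is at most $2\ell_*^{-1}\log\ell_*\le\ep$, with probability tending to one as $N\to\infty$ and then $t\to\infty$. Hence, in the same limit,
\[
\E\Big(\frac4{2+\vartheta}-7\ep-\tr\C^{\ell,t}\Big)^+\to0
\]
for $\ell=\ell_*$. By \eqref{mono} and Jensen's inequality, this holds for every $\ell\ge\ell_*$. Thus, almost surely,
\[
\sqrt{\det\kappa}\le\tfrac12\tr\kappa\le\frac\vartheta{2+\vartheta}+4\ep .
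\]
Since $\vartheta(\beta-4)<8$, this is less than $4/\beta$ for $\ep=\ep(\beta,\vartheta)$ small. The resulting $\delta$ does not depend on $k$, because the constants of Lemma \ref{osc} do not.

\subsection{Layered Substrates}
Take $\mathsf v$ tangent to the layers, so that the flow of $\psi$ preserves $W$. Then $S=\partial\mathcal H-\sum_i\dv\psi(x_i)$ and $\E[S^2|\F_\ell]=\E[\partial S|\F_\ell]$. By \eqref{H},
\[
\partial S=\tfrac\beta2\partial^2\En(q)+\|\partial\kk\|^2+\Xi(\partial^2\kk)+O(n_b/\ell^2).
\]
Below, $o(\ell^2)$ denotes a variable whose $L^1$ norm is $o(\ell^2)$ as $N\to\infty$ and then $\ell\to\infty$. Since $\Xi$ is independent of the particles and $\|\partial^2\kk\|\le Cn_b/\ell^2$, the last two terms are $o(\ell^2)$.

Let $\phi$ be a cutoff at scale $\ell$, equal to $1$ on $2b$ and supported in $3b$. By Lemma \ref{osc}(a), the potential of $(1-\phi)q$ has derivatives of order $j=1,2$ bounded by $C\ell^{-j}O_b$ on $b$. So it contributes $O(n_bO_b/\ell^2)=o(\ell^2)$ to $\partial^2\En(q)$. The rest of $\frac12\partial^2\En(q)$ is
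\[
\frac12\sum_{i\ne j}\phi(x_i)\phi(x_j)\,\partial^2\g(x_i-x_j)-\sum_i(\psi\cdot\nabla)^2\big(\g*(\phi\mu)\big)(x_i).
\]
Rescale $b$ to the unit square. The pair kernel is then bounded, and continuous off the diagonal. By Lemma \ref{osc}, the empirical measure of the particles in $3b$, divided by $\ell^2$, approaches $\bar\mu\,dx$ weakly in probability, and its mass has bounded moments. So we may replace the sums by integrals against $\bar\mu\,dx$, up to $o(\ell^2)$.

The result is the second derivative at $s=0$ of $\frac12\En(\nu_s-\nu_0)$, where $\nu_s$ is the image of $\bar\mu\phi\,dx$ under the flow of $\psi$. This equals $\bar\mu^2\En(\dv\psi)=2\pi\bar\mu^2\|\psi-\Pi\psi\|^2$. Together with \eqref{image}, we obtain
\[
\partial S\le\lambda^2\bar\mu^2\big(\|\psi-\Pi\psi\|^2+\|\Pi\psi\|^2\big)+o(\ell^2)=\lambda^2\bar\mu^2\int\chi^2+o(\ell^2).
\]
Now \eqref{CR} with $s=1/(\lambda\bar\mu)$ gives
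\[
\E(u\cdot\kappa_bu)^+\le\fint_b(1-\chi)^2+o(1)\le\ep+o(1).
\]
For fixed $t$, the direction $u$ is asymptotically constant across the random $t$-cell as $N\to\infty$. Hence the positive part of the smallest eigenvalue of $\kappa$ has mean at most $\ep$. Since $\ep$ is arbitrary, $\det\kappa=0$ almost surely. This completes the proof of Proposition \ref{zero}. \qed

\end{document}
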